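# Optimal Capital Multipliers for Value-at-Risk and Expected Shortfall over Adverse Portfolios Under Persistent Latent Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk model is calibrated on past losses and then applied to portfolios chosen by traders who may know the current regime. We determine how much inflation a distribution-free guarantee for all such portfolios must cost. There are $d$ assets and $n$ days. The latent regimes are arbitrary in number and law, but each covers a full block of $m\ge5$ conditionally independent days. Without regime labels, stationarity, or mixing, we construct a finite-sample confidence region for the loss law of every trading strategy. It bounds value-at-risk, and it bounds unclipped expected shortfall given a moment bound of order $p\in(1,2]$. Cost is measured as $d\to\infty$ when the standardised losses are in truth independent copies of one spherical law. If $m=o(d)$ and $d^k\ll nm\ll d^{k+2}$ for an even $k\ge2$, the region shrinks to an explicit class defined by $k$ Gaussian moments, and no valid procedure has a smaller limit. The optimal multiplier is therefore a step function of $\log(nm)/\log d$. For Gaussian losses and expected shortfall at 97.5%, its first values are 2.67, 1.27, 1.11, and 1.10, and it equals 1 when $m\gg d$. No bounded value-at-risk multiplier is valid if $m=o(d)$ and $nm\ll d^2$, or if calibration uses only one day per block. The boundaries between these phases are not treated.

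**Keywords:** expected shortfall; value-at-risk; capital multiplier; distribution-free inference; regime drift; moment problem

**MSC:** 62G15; 62H15; 91G70; 44A60

## 1. Introduction

Supervisors multiply the output of an internal risk model before accepting it as capital. The minimum factor was 3 under the value-at-risk rules and is 1.5 under the expected-shortfall standard [1]. Stahl [2] observed that a factor near 3 results if one trusts the variance alone and applies Chebyshev's inequality. That argument does not explain why a supervisor holding years of data should be unable to verify more than the variance.

Ye, Qiu, Zhu, and Ladikas [3] learn the inflation from non-exchangeable data by conformal risk control. Their guarantee concerns one fixed portfolio and a clipped surrogate for expected shortfall, and its slack involves regime distances and mixing coefficients that a single path cannot certify. They close with three wishes: control over an adverse set of portfolio weights, regimes that are not fixed in advance, and a theory sharp enough to inform a capital multiplier. We treat these as one problem. A trader who knows the regime can move toward whichever portfolio the model currently understates, and the multiplier has to cover that behaviour.

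Two kinds of statement appear below. *Validity* is a finite-sample guarantee, simultaneous over all strategies, for every process whose regimes cover whole blocks of $m$ conditionally independent days. *Cost* is the capital that a valid procedure demands when the standardised losses are in fact independent copies of a spherical law, in the limit of many assets. A correctly specified Gaussian or Student model is an example.

We find the least possible cost in every phase of Table 1. When regimes are too short to be learned individually, $n$ days verify $k$ moments of an adverse portfolio, where $k$ is the largest even integer with $d^k\ll nm$. Asymptotically they verify nothing else about its law.

**Table 1.** Optimal multipliers at level 97.5% for Gaussian losses as $d\to\infty$ (Theorem 3 and Propositions 1 and 2). All rows but the last assume $m=o(d)$. The last column assumes a known bound $\kappa$ on a moment of order $p\in(1,2]$.

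| Phase | Value-at-risk | Expected shortfall |
|---|---|---|
| $nm\ll d^2$ | unbounded | of order $\kappa^{1/p}$ |
| $d^2\ll nm\ll d^4$ | 3.19 | 2.67 |
| $d^4\ll nm\ll d^6$ | 1.51 | 1.27 |
| $d^6\ll nm\ll d^8$ | 1.33 | 1.11 |
| $d^8\ll nm\ll d^{10}$ | 1.31 | 1.10 |
| $m\gg d$ | 1 | 1 |

The paper makes three contributions:

1. A finite-sample confidence region for the loss law of every strategy under persistent regimes, built from pairs of days in the same block (Theorem 1).
2. A matching lower bound against all procedures, which identifies the limit of the smallest valid region and hence the exact multiplier (Theorems 2 and 3).
3. Consequences for practice: closed forms for the multiplier, the failure of separated calibration, a quadratic advantage of expected shortfall over value-at-risk in the Gaussian case, and the optimality of a single inflation parameter among portfolio-specific forecasts (Propositions 1–3 and Corollary 1).

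Sections 2–4 give the background, setting, and method, Section 5 contains the proofs, and Sections 6 and 7 discuss the scope of the results.

## 2. Related Work

### 2.1. Conformal Risk Control and Backtesting

Conformal risk control [4] has been extended beyond exchangeability [5], and split conformal prediction has been analysed sharply for time series [6]. Tail-risk versions include regime-weighted calibration [3,7] and adversarial online control of expected shortfall [8]. Backtests now allow optional stopping [9] and many predictors [10]. These methods examine one observed stream of losses, whereas our guarantee must also cover positions that were never held. Ju and Pearson [11] showed that traders can exploit the error in an estimated covariance matrix.

### 2.2. Moment Bounds

Extremal probabilities under moment constraints go back to Chebyshev, Markov, and Stieltjes [12]. Their versions for stop-loss premiums, value-at-risk, and expected shortfall are well known [13–15], as are data-driven moment sets for robust optimisation [16]. In that literature the analyst chooses which moments to use. Here the moment class is derived as the limit of the best procedure of any form.

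### 2.3. Hidden Directions and Heterogeneous Samples

We take from Diakonikolas, Kane, and Stewart [17] the idea of hiding a moment-matching law along a random direction. Their direction is fixed, and their lower bound restricts statistical-query algorithms. Ours changes with the regime, and the bound holds for every procedure. Moment matching serves as a certificate for identically distributed data in [18]. Our pair statistic belongs to the family of Sobolev and kernel statistics [19,20]. For discrete laws, Garg et al. [21] showed that two samples from each of many distributions permit tests that one sample does not.

### 2.4. Research Gap and Novelty

To our knowledge, the least inflation that protects all portfolios under latent regimes has not been determined before. Table 2 separates the borrowed tools from the new results.

**Table 2.** Provenance of the results.

| Result | Existing machinery | New content |
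|---|---|---|
| Theorem 1 | pair statistics [19–21] | validity for all strategies and unknown regime laws |
| Theorem 2 | hidden directions [17]; second-moment method [22] | undetectability up to $nm\asymp d^{k+2}$ |
| Theorem 3, Proposition 1, Corollary 1 | Theorems 1 and 2 | exact limiting region and multiplier |
| Proposition 2 | classical moment bounds [12–15] | evaluation only |
| Proposition 3 | Fourier smoothing; the same orders arise for step and ramp functions in [23] | consequence for the required history |

## 3. Preliminaries and Assumptions

### 3.1. Risk Functionals

Fix $\tau\in(1/2,1)$, $\delta=1-\tau$, and an error probability $\eta\in(0,1)$.

**Definition 1 (Value-at-risk and expected shortfall).** *For a law $Q$ on $\mathbb R$ with left-continuous quantile function $Q^{-1}$, put $\mathrm{VaR}_\tau(Q)=Q^{-1}(\tau)$ and*
$$\mathrm{ES}_\tau(Q)=\frac1\delta\int_\tau^1Q^{-1}(s)\,ds=\min_v\Big\{v+\frac1\delta\int(x-v)_+\,dQ\Big\}.\tag{1}$$

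The minimum is attained at any $\tau$-quantile [24]. By (1), expected shortfall is concave under mixtures. If $Q_d\Rightarrow Q$ weakly, the quantile functions converge almost everywhere, so for every $\tau'>\tau$,
$$\mathrm{VaR}_\tau(Q)\le\liminf\mathrm{VaR}_\tau(Q_d)\le\limsup\mathrm{VaR}_\tau(Q_d)\le\mathrm{VaR}_{\tau'}(Q).\tag{2}$$
If also $\sup_d\int|x|^p\,dQ_d<\infty$ for some $p>1$, uniform integrability gives
$$\mathrm{ES}_\tau(Q_d)\to\mathrm{ES}_\tau(Q).\tag{3}$$

### 3.2. Data-Generating Process and Assumptions

Let $L_t\in\mathbb R^d$, $d\ge4$, be the vector of asset losses. A black-box model supplies a predictable location $\hat\mu_t$ and positive definite scatter matrix $\hat\Sigma_t$, and we observe $X_t=\hat\Sigma_t^{-1/2}(L_t-\hat\mu_t)$. A position $\pi$ loses $\langle\pi,\hat\mu_t\rangle+\|\hat\Sigma_t^{1/2}\pi\|\langle w,X_t\rangle$ for a unit vector $w$, so it suffices to study $\langle w,X_t\rangle$. The $n=Nm$ days are divided into consecutive blocks $I_1,\dots,I_N$ of length $m\ge5$.

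**Assumption 1 (Persistent latent regimes).** *There is a filtration $(\mathcal F_b)_{b=0}^N$ such that the observations in $I_b$ are $\mathcal F_b$-measurable and, given $\mathcal F_{b-1}$, independent with $\mathcal F_{b-1}$-measurable laws $P_t$. Every maximal run of days on which $P_t$ is constant contains a complete block.*

This covers conditionally independent observations driven by any hidden regime path whose spells in the sample last at least $2m-1$ days, with unknown switching dates. It also covers monthly regimes selected by an arbitrary rule from the past. The laws themselves are unrestricted.

**Assumption 2 (Tail moment).** *For known $p\in(1,2]$ and $\kappa<\infty$, $\int|\langle w,x\rangle|^p\,dP_t\le\kappa$ for all $t$ and all unit $w$.*

Assumption 2 is used only for expected shortfall. By Hölder's inequality it gives the prior bound $B=(\kappa/\delta)^{1/p}$, which may be very crude.

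Let $Q_t(w)$ be the law of $\langle w,X\rangle$ under $P_t$. A *strategy* is any sequence $\mathbf w=(w_1,\dots,w_n)$ of unit vectors, and its loss law is $Q_{\mathbf w}=n^{-1}\sum_tQ_t(w_t)$.

**Definition 2 (Validity).** *A data-dependent set of laws $\tilde{\mathcal C}$, value-at-risk bound $\tilde v$, or expected-shortfall bound $\tilde e$ is valid if, respectively,*
$$Q_{\mathbf w}\in\tilde{\mathcal C}\ \text{ for all }\mathbf w,\qquad\sup_{\mathbf w}\mathrm{VaR}_\tau(Q_{\mathbf w})\le\tilde v,\qquad\frac1n\sum_t\sup_w\mathrm{ES}_\tau(Q_t(w))\le\tilde e$$
*holds with probability at least $1-\eta$ for every process satisfying Assumption 1 (and Assumption 2 in the third case).*

Procedures may be randomised. All suprema below are over Borel families and are therefore universally measurable.

### 3.3. Benchmark, Phases, and Moment Classes

**Definition 3 (Benchmark).** *Under $\mathbb P_0$ the $X_t$ are independent with the law $P^\circ$ of $\sqrt d\,R\,\Theta$, where $\Theta$ is uniform on the unit sphere and $R\sim F_d$ is positive and independent of $\Theta$. As $d\to\infty$, $F_d\Rightarrow F$, a law on $(0,\infty)$. In statements about expected shortfall, $\int r^p\,dF_d\le\kappa$.*

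Standard Gaussian losses give the point mass at 1 for $F$, and Student losses give the law of $(\nu/\chi^2_\nu)^{1/2}$. Our procedure is not told $F_d$.

**Definition 4 (Phases).** *Let $n$ and $m$ depend on $d\to\infty$. For even $k\ge0$, phase $k$ means that $m=o(d)$, $nm=o(d^{k+2})$, and, if $k\ge2$, $nm/d^k\to\infty$. Phase $\infty$ means that $m/d\to\infty$.*

Write $\gamma$ for the standard normal law and $\gamma_j$ for its moments. Write $\sigma_d$ for the law of $\sqrt d\,\Theta_1$ and $s_j$ for its moments. Then $0\le s_j\le\gamma_j$, $s_2=1$, $s_j\to\gamma_j$, and $\sigma_d\to\gamma$ in total variation.

**Definition 5 (Moment classes).** *For even $k\ge2$, let $\mathcal A_k$ consist of the laws on $\mathbb R$ whose $j$-th moment is $\gamma_j$ for $j<k$ and whose $k$-th moment is at most $\gamma_k$. Let $\mathcal A_\infty=\{\gamma\}$. Put*
$$\mathcal Q_k=\{\mathrm{law}(RZ):R\sim F,\ \mathrm{law}(Z\mid R)\in\mathcal A_k\text{ a.s.}\},\qquad e_k=\sup_{\mathcal Q_k}\mathrm{ES}_\tau,\qquad v_k=\sup_{\mathcal Q_k}\mathrm{VaR}_\tau .$$

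The true expected shortfall of every benchmark portfolio tends to $e_\infty$. The multipliers in Table 1 are $v_k/v_\infty$ and $e_k/e_\infty$.

## 4. Methodology

### 4.1. A Within-Block Pair Statistic

Put $r(x)=\|x\|/\sqrt d$ and $\theta(x)=x/\|x\|$, with $\theta(0)=w_0$ for a fixed unit vector $w_0$. Then $\langle w,x\rangle=rz$, where $z=\sqrt d\,\langle w,\theta(x)\rangle$. For even $k\ge2$ define
$$K(x,y)=\mathrm e^{-|r(x)-r(y)|}\sum_{j=1}^kd^{j/2}\Big[\big(\sqrt d\,\langle\theta(x),\theta(y)\rangle\big)^j-s_j\Big].$$
With $T=2d^k+\sqrt{nmd^k}$, $\bar K=K+K^2/T$, and $a=(30000/\eta)^2T$, set
$$H=\sum_{b=1}^N\ \sum_{s,t\in I_b,\ s\ne t}\bar K(X_s,X_t),\qquad\rho^2=\frac{12H_++a}{n(m-1)}.\tag{4}$$
The term $K^2/T$ makes the mean of $H$ control its variance under every regime law. For fixed $k$, computing $H$ takes $O(nmd)$ operations.

### 4.2. Confidence Regions and Calibrated Capital

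For $g\in C_c^1(\mathbb R)$ let $\|g\|_*^2=\frac12\int(g^2+g'^2)$. The region $\hat{\mathcal C}_k$ consists of the laws of $rz$ under all probability measures $\Gamma$ on $[0,\infty)\times[-\sqrt d,\sqrt d]$ such that, for all such $g$ and $1\le j\le k$,
$$\Big|\int g(r)\,d\Gamma-\frac1n\sum_tg(r(X_t))\Big|\le\|g\|_*\sqrt{\frac2{n\eta}},\qquad\Big|\int g(r)(z^j-s_j)\,d\Gamma\Big|\le\|g\|_*\,\rho.\tag{5}$$

Long regimes can be estimated one at a time. Let $\hat Q_b(w)$ be the empirical law of $\langle w,X_t\rangle$ on $I_b$, and let $D_b=\sup_w\|\hat Q_b(w)-\hat Q_1(w_0)\|_\infty$ in the Kolmogorov norm. There is a universal constant $C_0$ such that, for $m$ independent draws from any law on $\mathbb R^d$, the expected maximal error of the empirical measure over half-spaces is at most $C_0\sqrt{d/m}$ [25] (Section 8.3). Define
$$\hat{\mathcal C}_\infty=\Big\{Q:\|Q-\hat Q_1(w_0)\|_\infty\le\frac3N\sum_bD_b+\frac{3C_0}\eta\sqrt{\frac dm}\Big\}.$$

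For either region the calibrated values are
$$\hat v=0\vee\sup_{Q\in\hat{\mathcal C}_k}\mathrm{VaR}_\tau(Q),\qquad\hat e=0\vee\sup\Big\{\mathrm{ES}_\tau(Q):Q\in\hat{\mathcal C}_k,\ \int|x|^p\,dQ\le\kappa\Big\}.$$
Any other criterion, including the clipped loss of [3], can be maximised over the same region without spending more error probability.

## 5. Theoretical Analysis

We prove validity first and then construct regimes that no procedure can detect. The two bounds meet in Theorem 3.

### 5.1. Regularity of the Pair Statistic

**Lemma 1 (Feature map).** *There is a Hilbert-space-valued map $\phi$ with $K(x,y)=\langle\phi(x),\phi(y)\rangle$, and $|K|\le T$. For every law $P$, unit vector $w$, $g\in C^1_c(\mathbb R)$, and $1\le j\le k$,*
$$\Big|\int g(r)(z^j-s_j)\,dP\Big|\le\|g\|_*\Big\|\int\phi\,dP\Big\|.\tag{6}$$
*Moreover, $\int\phi\,dP^\circ=0$ and $\iint K^2\,dP^\circ dP^\circ\le C_kd^k$ for a constant $C_k$ depending only on $k$.*

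**Proof.** Define $\psi(r)\in L^2(\mathbb R)$ by $\psi(r)(y)=\sqrt2\,\mathrm e^{y-r}\mathbf 1\{y<r\}$, and put $\tilde g=(g+g')/\sqrt2$. Integration gives
$$\langle\psi(r),\psi(r')\rangle=\mathrm e^{-|r-r'|},\qquad\langle\psi(r),\tilde g\rangle=g(r),\qquad\|\tilde g\|=\|g\|_*.$$
Let $\phi_j(\theta)=d^{j/2}(\theta^{\otimes j}-\mathbb E\,\Theta^{\otimes j})$. Since $\mathbb E\langle w,\Theta\rangle^j=d^{-j/2}s_j$ for every unit $w$,
$$\langle\phi_j(\theta),w^{\otimes j}\rangle=z^j-s_j,\qquad\langle\phi_j(\theta),\phi_j(\theta')\rangle=d^{j/2}\big[(\sqrt d\,\langle\theta,\theta'\rangle)^j-s_j\big].$$
Take $\phi=(\psi(r)\otimes\phi_j(\theta))_{j\le k}$. Then $|K|\le\sup\|\phi\|^2\le\sum_{j\le k}d^j\le T$, and (6) is the Cauchy–Schwarz inequality. Under $P^\circ$, each $\phi_j(\Theta)$ is centred and independent of $R$, and $\iint K^2\le k\sum_{j\le k}d^js_{2j}$. □

The kernel $\bar K$ has feature map $\Phi=(\phi,\ \phi\otimes\phi/\sqrt T)$. Put $\nu_t=\int\Phi\,dP_t$ and
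$$y_t=\|\nu_t\|^2=\Big\|\int\phi\,dP_t\Big\|^2+\frac1T\iint K^2\,dP_t\,dP_t,\qquad Y_b=(m-1)\sum_{t\in I_b}y_t,\qquad Y=\sum_bY_b.$$
Let $H_b$ be the contribution of block $b$ to $H$.

**Lemma 2 (Self-normalised bound).** *Under Assumption 1,*
$$\mathrm{Var}(H_b\mid\mathcal F_{b-1})\le8TY_b+9\sqrt T\,Y_b^{3/2},\tag{7}$$
*and $Y\le12H+a$ with probability at least $1-\eta/2$.*

**Proof.** *Step 1 (variance).* Condition on $\mathcal F_{b-1}$, and let $\xi_t=\Phi(X_t)-\nu_t$ have covariance operator $V_t$. This operator is dominated by the uncentred second moment of $\Phi(X_t)$, and $|\bar K|\le2|K|$. Hence
$$\|V_t\|_{\mathrm{HS}}^2\le\iint\bar K^2\,dP_t\,dP_t\le4Ty_t.$$
The centred statistic equals $\sum_{s\ne t}\langle\xi_s,\xi_t\rangle+2\sum_t\langle\xi_t,\sum_{s\ne t}\nu_s\rangle$, and the two sums are uncorrelated. The first has variance
$$2\sum_{s\ne t}\langle V_s,V_t\rangle_{\mathrm{HS}}\le4T\sum_{s\ne t}(y_s+y_t)=8TY_b.$$
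Since $\|\sum_{s\ne t}\nu_s\|^2\le Y_b$, the second has variance at most
$$8\sqrt T\,Y_b\sum_t\sqrt{y_t}\le8\sqrt{\frac m{m-1}}\,\sqrt T\,Y_b^{3/2}.$$
As $m\ge5$, this proves (7).

*Step 2 (mean).* We have $\bar H_b:=\mathbb E[H_b\mid\mathcal F_{b-1}]=\|\sum_{t\in I_b}\nu_t\|^2-\sum_{t\in I_b}y_t$. Call a block pure if $P_t$ is constant on it, and mixed otherwise. Then $\bar H_b=Y_b$ on pure blocks and $\bar H_b\ge-Y_b/4$ on mixed blocks. Each run has at least $m$ days in pure blocks and fewer than $2m$ in mixed blocks, so the corresponding parts of $Y$ satisfy $Y_{\rm mixed}\le2Y_{\rm pure}$. Therefore
$$\sum_b\bar H_b\ge Y_{\rm pure}/2\ge Y/6.$$

*Step 3 (normalisation).* The numbers $\Lambda_b=a+Y_1+\dots+Y_b$ are $\mathcal F_{b-1}$-measurable, so $U_b=\sum_{i\le b}(H_i-\bar H_i)/\Lambda_i$ is a martingale. Comparison with integrals gives $\sum_bY_b\Lambda_b^{-2}\le1/a$ and $\sum_bY_b\Lambda_b^{-3/2}\le2/\sqrt a$. By (7) and $Y_b\le\Lambda_b$,
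$$\mathbb EU_N^2\le8T/a+18\sqrt{T/a}\le26\eta/30000.$$
Doob's inequality gives $\max_b|U_b|\le1/24$ outside an event of probability at most $576\cdot26\eta/30000<\eta/2$. Summation by parts then yields
$$\Big|H-\sum_b\bar H_b\Big|\le2\Lambda_N\max_b|U_b|\le\frac{a+Y}{12}.$$
With Step 2, $H\ge(Y-a)/12$. □

### 5.2. Finite-Sample Control of All Strategies

**Theorem 1 (Validity).** *For all $d\ge4$, $m\ge5$, $N\ge1$, and $k\in\{2,4,\dots,\infty\}$, the region $\hat{\mathcal C}_k$ and the bounds $\hat v$ and $\hat e$ are valid. Under Assumptions 1 and 2, moreover, $\sup_{\mathbf w}\mathrm{ES}_\tau(Q_{\mathbf w})\le\hat e$ with probability at least $1-\eta$.*

**Proof.** *Finite $k$.* Let $\Gamma_{\mathbf w}$ be the average over $t$ of the law of $(r(X),\sqrt d\,\langle w_t,\theta(X)\rangle)$ under $P_t$. Under $\Gamma_{\mathbf w}$ the product $rz$ has law $Q_{\mathbf w}$.

The vectors $\psi(r(X_t))-\int\psi\,dP_t$ are uncorrelated, with second moments at most 1. Their average has norm at most $\sqrt{2/(n\eta)}$ with probability at least $1-\eta/2$, which gives the first constraint in (5). On the event of Lemma 2,
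$$\frac1n\sum_t\Big\|\int\phi\,dP_t\Big\|\le\Big(\frac1n\sum_ty_t\Big)^{1/2}\le\rho,$$
and (6) gives the second constraint. Neither event involves $\mathbf w$.

*The case $k=\infty$.* For a pure block put $\Delta_b=\sup_w\|\hat Q_b(w)-Q_t(w)\|_\infty$ with $t\in I_b$, and put $\Delta_b=0$ otherwise. By Markov's inequality, $N^{-1}\sum_b\Delta_b\le C_0\eta^{-1}\sqrt{d/m}$ with probability at least $1-\eta$. Assign each day to the nearest pure block of its run, so that no block receives more than $3m$ days. A day assigned to $b$ satisfies $\|Q_t(w_t)-\hat Q_1(w_0)\|_\infty\le D_b+\Delta_b$. Averaging gives $Q_{\mathbf w}\in\hat{\mathcal C}_\infty$.

*The two bounds.* The claim for $\hat v$ is immediate. Under Assumption 2 each $Q_{\mathbf w}$ satisfies the moment constraint, and concavity gives $n^{-1}\sum_t\mathrm{ES}_\tau(Q_t(w_t))\le\mathrm{ES}_\tau(Q_{\mathbf w})\le\hat e$. □

### 5.3. Undetectable Regimes

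Let $\ell\ge2$, and let $f:(0,\infty)\times\mathbb R\to[0,C]$ be measurable with
$$\int z^jf(r,z)\,\sigma_d(dz)=s_j\qquad(0\le j<\ell,\ r>0).\tag{8}$$
For a unit vector $u$, let $P^u$ have density $f_u(x)=f(r(x),\sqrt d\,\langle u,\theta(x)\rangle)$ with respect to $P^\circ$. Draw independent uniform directions $u_1,\dots,u_N$ and fill block $b$ with independent draws from $P^{u_b}$. We call this the *hidden-direction process* and write $\mathbb P_1$ for the law of its observations. It satisfies Assumption 1, with the directions placed in $\mathcal F_0$.

**Lemma 3 (Distance from the benchmark).** *Under $\mathbb P_1$, days taken from distinct blocks are independent with law $P^\circ$. If $4Cm\le d-2$, then*
$$\chi^2(\mathbb P_1\,\|\,\mathbb P_0)\le\exp\Big\{C^2\,\ell!\,nm\Big(\frac4{d-2}\Big)^\ell\Big\}-1.$$

**Proof.** The average of $f_u(x)$ over $u$ is 1 by (8) with $j=0$. This proves the first claim.

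*Harmonic expansion.* Let $G_j$ be the polynomials orthogonal for the law of $\Theta_1$, normalised by $G_j(1)=1$. We use the Funk–Hecke and Laplace formulas [26] (Chapter 2):
$$\mathbb E\big[G_j(\langle u,\Theta\rangle)G_{j'}(\langle u',\Theta\rangle)\big]=\mathbf 1\{j=j'\}\,G_j(\langle u,u'\rangle)\,\mathbb EG_j(\Theta_1)^2,$$
$$G_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,V\big)^j,$$
where $V$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. By (8), the expansion of $t\mapsto f(r,\sqrt d\,t)-1$ contains only degrees $j\ge\ell$. Consequently
$$\int f_uf_{u'}\,dP^\circ=1+\Psi(\langle u,u'\rangle),\qquad\Psi=\sum_{j\ge\ell}\alpha_jG_j,$$
with $\alpha_j\ge0$ and $\sum_j\alpha_j=\int(f_u-1)^2\,dP^\circ\le C$.

*A bound uniform in the degree.* Let $t=\langle u,u'\rangle$ for independent uniform $u$ and $u'$, so that $\mathbb E\Psi(t)=0$. With $V$ independent of $t$, put $W=t^2+(1-t^2)V^2\in[0,1]$. The Laplace formula gives
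$$|\Psi(t)|\le C\,\mathbb E[W^{\ell/2}\mid t].$$
The variable $W$ has the law of $\Theta_1^2+\Theta_2^2$. Hence $\mathbb P(W>x)=(1-x)_+^\lambda\le\mathrm e^{-\lambda x}$ for $x\ge0$, where $\lambda=(d-2)/2$.

*Second moment.* The likelihood ratio of one block has second moment $\mathbb E(1+\Psi)^m$, and $1+\Psi\ge0$. The function $J(x)=\mathrm e^x-1-x$ is convex, increases on $[0,\infty)$, and satisfies $J(x)\le J(|x|)\le x^2\mathrm e^{|x|}/2$. By Jensen's inequality,
$$\mathbb E(1+\Psi)^m\le1+\mathbb EJ(m\Psi)\le1+\mathbb EJ(CmW^{\ell/2})\le1+\tfrac12C^2m^2\,\mathbb E\big[W^\ell\mathrm e^{CmW}\big].$$
Since $Cm\le\lambda/2$, stochastic domination bounds the last expectation by $\int_0^\infty\lambda x^\ell\mathrm e^{-\lambda x/2}\,dx=2\,\ell!\,(2/\lambda)^\ell$. Multiplying over the $N$ independent blocks completes the proof. □

The next lemma shows that the odd moment of order $k+1$ can be matched at no cost. This is why the phases are two powers of $d$ wide.

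**Lemma 4 (Exact moment matching).** *Let $k\ge2$ be even and $A\in\mathcal A_k$. Every weak neighbourhood of $A$ contains a law $A'$ with the following property. For all large $d$ there are functions $f_d:\mathbb R\to[0,C]$, with $C$ independent of $d$, such that $\int z^jf_d\,d\sigma_d=s_j$ for $0\le j\le k+1$ and $f_d\sigma_d\Rightarrow A'$.*

**Proof.** *Approximate matching.* Condition $A$ on $[-i,i]$ and mix in mass $(\gamma_k-\int z^k\,dA)\,i^{-k}$ at the point $i$. As $i\to\infty$, these laws converge to $A$ and their first $k$ moments converge to those of $\gamma$.

If such a law has $(k+1)$-th moment $c$, mix in mass $|c|L^{-k-1}$ at $-\mathrm{sign}(c)L$. As $L\to\infty$, that moment tends to $0=\gamma_{k+1}$, while the law and its lower moments are asymptotically unchanged. Take $L=L(i)$ large and convolve with a sufficiently narrow uniform density. We obtain compactly supported laws $A_i\Rightarrow A$, with bounded $g_i=dA_i/d\gamma$, whose first $k+1$ moments converge to those of $\gamma$.

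*Exact correction.* Fix $\varepsilon\in(0,1)$. Let $q_d$ be the polynomial of degree at most $k+1$ that solves
$$\int_{-1}^1z^jq_d\,d\sigma_d=(1-\varepsilon)\Big(s_j-\int z^jg_i\,d\sigma_d\Big),\qquad0\le j\le k+1.$$
As $d\to\infty$, the matrix of this system tends to a positive definite Gram matrix that does not depend on $i$. The right side tends to $(1-\varepsilon)(\gamma_j-\int z^j\,dA_i)$. For fixed large $i$, therefore, $q_d$ converges and eventually satisfies $|q_d|\le\varepsilon$ on $[-1,1]$. The functions
$$f_d=(1-\varepsilon)g_i+\varepsilon+q_d\mathbf 1_{[-1,1]}$$
are then non-negative, uniformly bounded, and have the required moments. The laws $f_d\sigma_d$ converge to a probability measure $A'\ge(1-\varepsilon)A_i$. This is as close to $A$ as desired when $\varepsilon$ is small and $i$ is large. □

**Theorem 2 (Undetectable adverse portfolios).** *Let $k\ge2$ be even, $m=o(d)$, $nm=o(d^{k+2})$, and $Q\in\mathcal Q_k$. There are hidden-direction processes with $d_{\rm TV}(\mathbb P_1,\mathbb P_0)\to0$ in which, for every block $b$ and day $t\in I_b$, $Q_t(u_b)$ equals a deterministic law $Q_d\Rightarrow Q$. They satisfy Assumption 2 whenever $\int r^p\,dF_d\le\kappa$.*

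**Proof.** Write $Q=\mathrm{law}(RZ)$ as in Definition 5, and let $\Gamma$ be the law of $(R,Z)$. Partition $(0,\infty)$ into finitely many intervals $E_i$ whose endpoints are not atoms of $F$. Let $A^i$ be the law of $Z$ given $R\in E_i$, or $\gamma$ if that event is null. Then $A^i\in\mathcal A_k$, because this class is closed under mixtures.

The law $\sum_iF|_{E_i}\otimes A^i$ arises from $\Gamma$ by resampling $R$ within its interval. It is thus arbitrarily close to $\Gamma$ when the bounded intervals are short and the last interval has small mass. Apply Lemma 4 to each $A^i$, and use the resulting function as $f(r,\cdot)$ for $r\in E_i$.

This $f$ satisfies (8) with $\ell=k+2$ and a bound $C$ independent of $d$, so Lemma 3 gives $d_{\rm TV}(\mathbb P_1,\mathbb P_0)\to0$. Under $P^u$, the pair $(r,\sqrt d\,\langle u,\theta\rangle)$ has law $f\cdot(F_d\otimes\sigma_d)$, whose weak limit is arbitrarily close to $\Gamma$. Refining the approximation sufficiently slowly as $d\to\infty$ preserves the total-variation limit and makes this law converge to $\Gamma$. Hence $Q_d\Rightarrow Q$.

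Finally, for each fixed radius, $f_u-1$ is a sum of spherical harmonics of degree at least 4. It is orthogonal to $1$ and to $\langle w,\theta\rangle^2$. Under $P^u$ the radius therefore has law $F_d$, and $\mathbb E[z^2\mid r]=1$ for every $w$. Since $p\le2$, $\mathbb E|rz|^p\le\int r^p\,dF_d$. □

### 5.4. The Optimal Multiplier

**Theorem 3 (Exact cost of validity).** *Consider the benchmark of Definition 3 in phase $k\in\{2,4,\dots,\infty\}$, and fix $\varepsilon>0$.*

*(a) The largest Lévy distance from a member of $\hat{\mathcal C}_k$ to $\mathcal Q_k$ tends to zero in $\mathbb P_0$-probability, and*
$$\mathbb P_0(\hat e\le e_k+\varepsilon)\to1.$$

*(b) For every $Q\in\mathcal Q_k$ there are laws $Q_d\Rightarrow Q$ such that all valid regions satisfy $\liminf\mathbb P_0(Q_d\in\tilde{\mathcal C})\ge1-\eta$. All valid expected-shortfall bounds satisfy*
$$\liminf\mathbb P_0(\tilde e\ge e_k-\varepsilon)\ge1-\eta.$$

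*(c) All valid value-at-risk bounds satisfy $\liminf\mathbb P_0(\tilde v\ge v_k-\varepsilon)\ge1-\eta$. If $v_k$ is right-continuous in the level at $\tau$, which fails for at most countably many $\tau$, then $\mathbb P_0(\hat v\le v_k+\varepsilon)\to1$.*

**Proof.** Suppose first that $k$ is finite.

*Step 1 (the radius vanishes).* Under $\mathbb P_0$, Lemma 1 gives $\mathbb EH=Y\le C_knmd^k/T\le C_kT$, and (7) gives $\mathrm{Var}\,H=O(T^2)$. Hence $\rho^2=O_P(T/(nm))$, which tends to zero because $nm/d^k\to\infty$. Also $n\to\infty$, so $\|n^{-1}\sum_t\psi(r(X_t))-\int\psi\,dF_d\|\to0$ in probability. There are therefore constants $\varepsilon_d\to0$ such that, with probability tending to one, every $\Gamma$ obeying (5) satisfies
$$\Big|\int g\,d\Gamma-\int g\,dF_d\Big|\le\varepsilon_d\|g\|_*,\qquad\Big|\int g(r)(z^j-s_j)\,d\Gamma\Big|\le\varepsilon_d\|g\|_*\tag{9}$$
for all $g\in C_c^1(\mathbb R)$ and $1\le j\le k$.

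*Step 2 (compactness).* Let $\Gamma_d$ be any sequence satisfying (9). For each $g$ and $0\le j\le k$,
$$\int g(r)z^j\,d\Gamma_d\to\gamma_j\int g\,dF.$$
Take $0\le g\le1$ with $\int g\,dF$ close to 1. The cases $j=0$ and $j=k$, with Markov's inequality, show that $(\Gamma_d)$ is tight. Any subsequential limit $\Gamma$ has radial marginal $F$.

For $j<k$, the bound on the $k$-th moment gives uniform integrability, so $\int gz^j\,d\Gamma=\gamma_j\int g\,dF$. For $g\ge0$, lower semicontinuity gives $\int gz^k\,d\Gamma\le\gamma_k\int g\,dF$. As $g$ is arbitrary, the conditional law of $z$ given $r$ lies in $\mathcal A_k$ almost surely. The law of $rz$ thus lies in $\mathcal Q_k$.

*Step 3 (upper bounds).* If an upper bound in (a) or (c) failed, there would be measures satisfying (9) along a subsequence whose laws of $rz$ violate it by a fixed margin. By Step 2, a further subsequence of these laws converges to a member of $\mathcal Q_k$. This contradicts the violation directly for the Lévy distance, by (3) for expected shortfall, and by (2) with $\tau'\downarrow\tau$ for value-at-risk.

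*Step 4 (lower bounds).* Given $Q\in\mathcal Q_k$, take the process of Theorem 2 and the strategy $w_t=u_b$ on $I_b$. Validity implies that each of the events
$$\{Q_d\in\tilde{\mathcal C}\},\qquad\{\tilde e\ge\mathrm{ES}_\tau(Q_d)\},\qquad\{\tilde v\ge\mathrm{VaR}_\tau(Q_d)\}$$
has $\mathbb P_1$-probability at least $1-\eta$. These events do not involve the hidden directions, so their $\mathbb P_0$-probabilities are at least $1-\eta-o(1)$. Choose $Q$ nearly maximal and apply (2) or (3).

*Phase $\infty$.* Under $\mathbb P_0$ all portfolios have one law $Q_d^\circ$, which converges to the single member of $\mathcal Q_\infty$. Since $D_b\le\Delta_b+\Delta_1$ and $\mathbb E\Delta_b\le C_0\sqrt{d/m}\to0$, the region lies within Kolmogorov distance $o_P(1)$ of $Q^\circ_d$. The upper bounds follow from (2) and (3). Step 4 applies with $\mathbb P_1=\mathbb P_0$ and $Q_d=Q_d^\circ$. □

The limit $e_k$ involves neither $p$ nor $\kappa$. Below the first threshold, by contrast, the data add essentially nothing to the prior bound.

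**Proposition 1 (Short histories and separated calibration).** *Suppose that the sequence is in phase 0, or that $d\to\infty$ and the procedure uses at most one prespecified day per block. There is $x_0>0$, depending only on $F$ and $\tau$, such that for every $c\ge1$ all valid value-at-risk bounds satisfy*
$$\liminf\mathbb P_0(\tilde v\ge cx_0)\ge1-\eta.$$
*The same holds for valid expected-shortfall bounds whenever $(2c)^p\sup_d\int r^p\,dF_d\le\kappa$.*

**Proof.** Choose $x_0>0$ with $F((x_0,\infty))>2\delta$. Let $f$ be the normalised indicator of $\{c\le|z|\le2c\}$. It is bounded uniformly for large $d$ and, being even, satisfies (8) with $\ell=2$. By Lemma 3, in either case the data used have laws under $\mathbb P_1$ and $\mathbb P_0$ that are $o(1)$ apart in total variation.

The portfolio $u_b$ loses more than $cx_0$ with probability at least $F_d((x_0,\infty))/2$, which exceeds $\delta$ for large $d$. Both of its risk measures are thus at least $cx_0$, and Step 4 above applies.

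It remains to check Assumption 2. Under $P^u$, the vector $\sqrt d\,\theta$ is independent of the radius. By symmetry about $u$, its second-moment matrix has eigenvalues $\alpha\in[c^2,4c^2]$ and $(d-\alpha)/(d-1)\le1$. Hence $\mathbb E|\langle w,X\rangle|^p\le(2c)^p\int r^p\,dF_d$. □

Spacing the calibration points, as in the separated controller of [3], is therefore harmful for adverse portfolios. Once the spacing reaches $m$, all evidence of the hidden directions is lost.

### 5.5. Explicit Constants and the Attainable Rate

Let $h_i$ be the orthonormal Hermite polynomials for $\gamma$, let $\zeta_j$ be the largest zero of $h_j$, and put $S_j(x,y)=\sum_{i\le j}h_i(x)h_i(y)$.

**Proposition 2 (Closed forms).** *(a) For any $F$ with finite mean,*
$$e_2=\min_v\Big\{v+\frac1{2\delta}\,\mathbb E\big[\sqrt{R^2+v^2}-v\big]\Big\}.$$
*(b) For the Gaussian benchmark, if $S_j(\zeta_j,\zeta_j)<1/\delta$, then $e_{2j}=v_{2j}=x$, the unique solution of $S_j(x,x)=1/\delta$ with $x>\zeta_j$.*

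**Proof.** (a) Given $R$, the loss $RZ$ is centred and $\mathbb E|RZ-v|\le\sqrt{R^2+v^2}$, so (1) gives the upper bound. At the minimising $v$, let $RZ$ take the values $v\pm\sqrt{R^2+v^2}$ with conditional probabilities $\frac12(1\mp v/\sqrt{R^2+v^2})$. Then $Z$ has conditional mean 0 and variance 1. The first-order condition says that $\mathbb P(RZ>v)=\delta$, so $v$ is a $\tau$-quantile and equality holds.

(b) The function $S_j(x,x)$ increases strictly to infinity on $[\zeta_j,\infty)$. We use the classical quadrature with a prescribed node [12] (Chapter 1). For $x>\zeta_j$, the polynomial $S_j(x,\cdot)$ has $j$ simple real zeros, all below $\zeta_j$. These zeros and $x$ support a law with Gaussian moments up to order $2j$ and mass $1/S_j(x,x)$ at $x$. Applying this at points just below the stated solution puts mass above $\delta$ on the top node, so $v_{2j}\ge x$.

For the converse, let $q=c\,S_j(x,\cdot)^2$ with $c>0$ chosen so that $q'(x)=1$, and put $v=x-q(x)$. To the right of its largest zero $y_*$, the polynomial $q$ is convex and lies above its tangent $y-v$. Evaluating at $y_*$ gives $v\ge y_*$, so $q(y)\ge(y-v)_+$ everywhere. Its leading coefficient is positive, and therefore every $A\in\mathcal A_{2j}$ satisfies
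$$\int q\,dA\le\int q\,d\gamma=c\,S_j(x,x)=\delta\,q(x).$$
By (1), $v_{2j}\le e_{2j}\le v+q(x)=x$. □

The solution in (b) is continuous in $\tau$, as Theorem 3(c) requires. At $\delta=0.025$ its hypothesis holds for $j\le4$ and gives
$$e_2=\sqrt{39}\approx6.245,\qquad e_4=77^{1/4}\approx2.962,\qquad e_6\approx2.597,\qquad e_8\approx2.573.$$
Dividing by $v_\infty\approx1.960$ and $e_\infty\approx2.338$ produces Table 1.

**Proposition 3 (Approach to the true risk).** *For the Gaussian benchmark and fixed $\tau$, as $k\to\infty$ through even integers,*
$$e_k-e_\infty\asymp k^{-1},\qquad v_k-v_\infty\asymp k^{-1/2}.$$

**Proof.** *Upper bounds.* Let $A\in\mathcal A_k$ and $\Omega=\sqrt k/\mathrm e$. By Taylor's formula, for $|t|\le\Omega$ the characteristic functions of $A$ and $\gamma$ differ by at most
$$2\gamma_k|t|^k/k!\le2(\mathrm et^2/k)^{k/2}\le8t^2\mathrm e^{-k/2}.$$
Esseen's smoothing inequality [27] (Section XVI.3) then gives $\|A-\gamma\|_\infty=O(1/\Omega)$, and hence the bound for $v_k$.

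Next take an independent symmetric variable $V$ with finite variance whose characteristic function vanishes outside $[-1,1]$. A density proportional to $(\sin(y/4)/y)^4$ will do. The identity
$$|y|=\frac2\pi\int_0^\infty\frac{1-\cos ty}{t^2}\,dt$$
shows that $\mathbb E|Z+V/\Omega-v|$ differs between $Z\sim A$ and $Z\sim\gamma$ by $O(\Omega\mathrm e^{-k/2})$. The means agree, so the same holds for positive parts. Adding $V/\Omega$ increases the stop-loss value under $A$, by Jensen's inequality. Under $\gamma$ it increases that value by $O(\Omega^{-2})$, because the density is bounded. Thus $\int(z-v)_+\,dA\le\int(z-v)_+\,d\gamma+O(1/k)$, and (1) applies.

*Lower bounds.* Put $\omega=4\sqrt k$. Polynomials $q$ of degree at most $k$ satisfy $\|q\|_4\le3^{k/2}\|q\|_2$ under $\gamma$ [28] (Chapter 5), so Hölder's inequality gives $\|q\|_2\le3^k\|q\|_1$. Also
$$\sum_{j\le k}\Big|\int h_j(z)\mathrm e^{\mathrm i\omega z}\,d\gamma\Big|^2=\sum_{j\le k}\mathrm e^{-\omega^2}\frac{\omega^{2j}}{j!}\le(16\,\mathrm e^{-15})^k$$
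by the Chernoff bound for a Poisson law. For $c_s(z)=\cos(\omega(z-v_\infty)+s)$ it follows that $|\int qc_s\,d\gamma|\le\mathrm e^{-5k}\|q\|_1$. By the Hahn–Banach theorem there is a function $b_s$ with $|b_s|\le\mathrm e^{-5k}$ such that $c_s-b_s$ is orthogonal to all these polynomials. Hence
$$A_s=\big(1+\tfrac12(c_s-b_s)\big)\gamma\in\mathcal A_k,\qquad\gamma/4\le A_s\le2\gamma.$$

Let $\varphi_0$ be the normal density at $v_\infty$. Integration by parts gives
$$A_s\big((v_\infty,\infty)\big)=\delta-\frac{\varphi_0\sin s}{2\omega}+O(\omega^{-2}),\qquad\int(z-v_\infty)_+\,d(A_\pi-\gamma)=\frac{\varphi_0}{2\omega^2}+O(\omega^{-3}).$$
Since the density of $A_s$ is at most 1, the choice $s=-\pi/2$ raises the quantile by at least a constant times $1/\omega$. For $s=\pi$, the convex objective in (1) has value $e_\infty+\varphi_0/(2\delta\omega^2)+O(\omega^{-3})$ and slope $O(\omega^{-2})$ at $v_\infty$. Its second derivative is bounded below by a positive constant near $v_\infty$, so minimising lowers that value by only $O(\omega^{-4})$. □

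With short regimes and $d\to\infty$ taken first, a margin $\varepsilon$ thus requires $nm=d^{\Theta(1/\varepsilon)}$ for expected shortfall and $nm=d^{\Theta(1/\varepsilon^2)}$ for value-at-risk.

### 5.6. Long-Run Control of Forecasts

Theorem 1 certifies the regimes of the sample, and we now turn it into forecasts. Consider $M$ consecutive windows of $n$ days, each satisfying Assumptions 1 and 2. A *forecast* assigns to each block $b$ a measurable capital function $c_b(w)\in[0,B]$, using only earlier blocks. Call it *safe* if, for every such process, with probability at least $1-\eta$,
$$\sum_b\sum_{t\in I_b}\big[c_b(w_t)-\mathrm{ES}_\tau(Q_t(w_t))\big]\ge0\quad\text{for all strategies.}$$
Its *cost* is the average of $c_b(w)$ over blocks and over uniform $w$.

**Corollary 1 (One inflation parameter suffices).** *Fix $M$. Post $B$ in the first window. In each later window, post the value $\hat e$ of the preceding window, computed with error probability $\eta/M$. This forecast is safe. Under the benchmark in a finite phase $k\ge2$, its cost is at most $e_k+B/M+o_P(1)$, while every safe forecast satisfies*
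$$\liminf\mathbb P_0(\text{cost}\ge e_k-\varepsilon)\ge1-\eta\qquad\text{for all }\varepsilon>0.$$

**Proof.** By Theorem 1 and a union bound, the value posted in window $i+1$ dominates the average of $\sup_w\mathrm{ES}_\tau(Q_t(w))$ over window $i$, for all $i<M$. The initial value $B$ dominates that average over the last window. Summing proves safety, and Theorem 3(a) bounds the cost.

For the converse, apply Theorem 2 to the whole horizon. Safety gives $(MN)^{-1}\sum_bc_b(u_b)\ge\mathrm{ES}_\tau(Q_d)$ with probability at least $1-\eta$. Each $u_b$ is uniform and independent of the past, so this average differs from the cost by a martingale average of variance at most $B^2/(MN)$. That variance vanishes because $N=nm/m^2\to\infty$. The cost does not involve the hidden directions, so the bound transfers to $\mathbb P_0$ as in Step 4 of Theorem 3. □

## 6. Discussion

In phase 2, the mean–variance bound behind Stahl's argument is the best that any valid procedure can deliver. Tail modelling and reweighting cannot improve it, even if the benchmark is known. The reason is that each regime can hide a dangerous portfolio and end before that portfolio can be identified.

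Mixing assumptions do not remove this obstacle. The processes of Theorem 2 have $\beta(q)=0$ for $q\ge m$, and their one-day marginal is exactly the benchmark. The lower bounds therefore hold for every class of processes that contains these examples.

The results have four limits. First, validity needs a known lower bound on regime length and conditional independence within blocks, so the black box must absorb day-to-day volatility feedback. Second, optimality is asymptotic in $d$ and is proved at spherical benchmarks; the constant in (4) is far too large for the limiting values to be reached at ordinary sample sizes. Third, all long–short portfolios are allowed, and a restricted weight set, or a backtest of the positions actually held, is an easier problem. Fourth, Corollary 1 controls a time average and does not protect each block separately. We make no empirical claim.

## 7. Conclusions

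Under persistent latent regimes, value-at-risk can be bounded in finite samples for all trading strategies at once, and so can expected shortfall under a moment bound. At a spherical benchmark with many assets and regimes much shorter than the dimension, the least valid capital is a worst case over $k$ Gaussian moments, where $d^k\ll nm\ll d^{k+2}$ and $k\ge2$ is even. A single inflation parameter attains it.

Three questions remain open: the multiplier on the boundaries $m\asymp d$ and $nm\asymp d^k$, its value under position limits, and its value when only the average regime length is controlled.
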